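\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{The Exact Price of Online Learning in Predictive Control with Adversarial Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider predictive control of an unknown, possibly unstable, nonlinear system with input constraints, time varying costs and a fixed-length cost preview. The disturbances are chosen by an adversary that sees the control input. The dynamics are linear in $d$ known regressors, and only the true system is assumed to be stabilizable. We determine the price of not knowing the model. If a controller that knows the model keeps the cumulative cost within $g$ times the disturbance energy, our algorithm keeps it within $(d+1+\varepsilon)g$ times that energy, plus a constant independent of the horizon. The factor $d+1$ cannot be lowered, even for a stable scalar linear system, with randomization and unlimited preview. In particular, under the standard stability assumption of Model Predictive Control, disturbances of finite energy cause only bounded dynamic regret. For bounded problems with general model classes, we also characterize the attainable gains exactly. They are those attainable in every member of a family of known-model problems, in which the dynamics are averaged over models and the variance of the models' predictions is subtracted from the cost.
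\end{abstract}

\section{Introduction}

A feedback controller has to cope with disturbances and with an imperfect model. Robust control describes the best attenuation of worst-case disturbances for a given model. Adaptive control learns the model from data. The two tasks interfere with each other, because a worst-case disturbance can make one system imitate another.

Online control studies learning through finite time measures such as regret. For unknown systems, its guarantees usually concern disturbances that are random or fixed in advance \cite{hazan,simchowitz,kakade}. Random inputs then separate the model from the disturbance. This fails when the disturbance reacts to the input, as unmodeled dynamics do. Very large inputs can overpower such a disturbance \cite{chenhazan}, but constraints on the input rule them out.

Constraints and a preview of future costs are two main reasons for using Model Predictive Control (MPC). Muthirayan, Yuan, Kalathil and Khargonekar \cite{source} asked whether MPC can learn with a fixed-length preview when the usual stability assumption holds \emph{for the true system only}. Their optimistic algorithm has $\mathcal O(T^{2/3})$ dynamic regret on stable linear systems without process disturbances, and they left adversarial disturbances open. We answer the following question: \emph{under adversarial disturbances, how much worse must a predictive controller be because it has to learn the model?}

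\textbf{Related work:} For known systems, the value of preview is studied in \cite{li,yu,lin}. Worst-case control of unknown systems goes back to dual control \cite{feldbaum} and its formulation as a game \cite{didinsky}. Rantzer gives gain bounds for finite sets of linear systems \cite{rantzer21} and an exact solution for a single-input linear class \cite{rantzer26}. Ho finds the exact worst-case peak of a scalar linear system \cite{ho26}. For fully actuated linear systems, \cite{ghai} obtains a gain exponential in the dimension. These works count the learning transient as part of the gain. We allow an additive constant, as is usual in regret analysis, and find the optimal coefficient of the disturbance energy.

Switching among candidate controllers handles general model sets, with bounds that grow with the number of candidates or the size of a cover \cite{hespanha,french}. Consistent model chasing \cite{ho21} bounds the number of mistakes for nonlinear systems, given a robust policy for every parameter. In linear bandits, the effect of corruption or misspecification is known to grow with the dimension, and its order is known up to logarithms \cite{he,lsw}. Our factor $d+1$ is an exact counterpart for dynamical systems without resets.

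\textbf{MPC:} Adaptive MPC schemes with bounds linear in the disturbance energy are given in \cite{lorenzen,kohler21,kohler26}. They use least mean squares estimates, whose prediction errors have unit gain \cite{hassibi}. That argument needs a convex parameter set on which the design works. If only the true system is assumed stabilizable, no such set need exist. For example, the average of two opposite input gains is zero.

\textbf{Main Contributions:} We treat nonlinear systems with $d$ regressors, with no assumption of open-loop stability, controllability or excitation.
\begin{itemize}
\item We give an algorithm whose gain is arbitrarily close to $d+1$ times the known-model gain of the true system, with the same preview (Theorem \ref{thm:upper}). The factor is optimal (Theorem \ref{thm:lower}).
\item Under the stability assumption used in \cite{source} and a Lipschitz condition, the dynamic regret is at most a constant plus a multiple of the disturbance energy (Theorem \ref{thm:mpc}).
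\item For bounded problems with any totally bounded model class, we reduce the adaptive problem exactly to known-model problems with a variance bonus (Theorem \ref{thm:exact}). This form of optimism is therefore minimax optimal.
\end{itemize}
To our knowledge, neither the optimal factor nor this characterization was known, even for linear systems with input constraints.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\Sigma^\dagger$ for the pseudoinverse. We set $\norm{v}_\Sigma^2=v^\top\Sigma v$. Intervals $[s,t]$ consist of integers, and $x_{s:t}=(x_s,\dots,x_t)$. The finitely supported probability distributions on $\Theta$ form the set $\mathcal P(\Theta)$.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Statement}

The system is
\begin{equation}\label{eq:sys}
\begin{split}
x_{t+1}&=f_{\theta^\star}(x_t,u_t)+w_t,\\
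f_\theta(x,u)&=f_0(x,u)+\theta\,\phi(x,u),
\end{split}
\end{equation}
with state $x_t\in\R^n$ and input $u_t\in\mathcal U\subseteq\R^m$. The set $\mathcal U$, the map $f_0$ and the regressor $\phi(x,u)\in\R^d$ are known. The parameter $\theta^\star$ is an unknown element of a known set $\Theta\subset\R^{n\times d}$. Linear systems correspond to $f_0=0$, $\phi=(x,u)$ and $d=n+m$.

A policy with preview $M$ chooses $u_t$ from $x_{1:t}$ and the cost functions $c_{1:t+M-1}$. Policies are deterministic unless stated otherwise. The disturbance $w_t$ may depend on the whole history, including $u_t$. The cumulative cost and the disturbance energy are
\begin{equation*}
J_T=\sum_{t=1}^Tc_t(x_t,u_t),\qquad E_T=\sum_{t=1}^T\norm{w_t}^2 .
\end{equation*}
The \emph{dynamic regret} is $R_T=J_T-J_T^\star$, where $J_T^\star$ is the infimum of the cost over all input sequences, for the same initial state, costs and realized disturbances. Our costs are nonnegative, so $R_T\le J_T$.

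\begin{assumption}[System model]\label{as:model}
There are known constants $S,L\ge1$ and $W\geq 0$, and a known function $\sigma:\R^n\to[0,\infty)$, with the following properties.\\
(i) $\norm{\theta}\le S$ on $\Theta$, and $\norm{w_t}\le W$ for all $t$.\\
(ii) For all $t,x,w$ and $u\in\mathcal U$, we have $\sigma(x)\le c_t(x,u)$ and
\begin{align*}
\norm{\phi(x,u)}^2&\le L(1+c_t(x,u)),\\
\sigma(f_{\theta^\star}(x,u)+w)&\le L(1+c_t(x,u)+\norm{w}^2).
\end{align*}
\end{assumption}

Part (ii) holds, for example, for dynamics and regressors of linear growth with uniformly positive definite quadratic costs. Convexity is not required.

\subsection{Model Predictive Control: Preliminaries}

We first describe what can be achieved with a known model. Let $\mathcal C$ be a known family of cost sequences that contains the actual one and is closed under deleting the first term. A model $\theta$ has \emph{gain} $g$ with \emph{offset} $b$ if some policy $\pi_\theta$ with preview $M$, applied to that model, guarantees
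\begin{equation}\label{eq:gain}
J_T\le b\,\sigma(x_1)+gE_{T-1}
\end{equation}
for all $T$, all $x_1$, all cost sequences in $\mathcal C$ and all disturbances, of any size. Thus $g$ is the square of the usual $\ell_2$ gain.

\begin{assumption}[Known-model gain]\label{as:gain}
For known $g_{\max},b\ge1$, the true system has gain $g_{\max}$ with offset $b$.
\end{assumption}

When using this assumption, we discard from $\Theta$ all models that fail it. For each remaining $\theta$ we fix a policy $\pi_\theta$ and a gain $g(\theta)\in(0,g_{\max}]$ for which \eqref{eq:gain} holds. These may come from any design, including a minimax optimal one. The remaining set may be disconnected, and neither $\pi_\theta$ nor $g(\theta)$ has to be continuous in $\theta$.

The MPC literature states its stability condition in terms of the $M$-step optimal cost
\begin{equation}\label{eq:V}
V_t(x;\theta)=\min_{u_{t:t+M-1}\in\mathcal U^M}\sum_{k=t}^{t+M-1}c_k(\hat x_k,u_k),
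\end{equation}
where $\hat x_t=x$ and $\hat x_{k+1}=f_\theta(\hat x_k,u_k)$. We use the next assumption as an alternative to Assumption \ref{as:gain}. It concerns only the actual cost sequence.

\begin{assumption}[Stability assumption]\label{as:mpc}
(i) For a known $\alpha\ge1$, $V_t(x;\theta^\star)\le\alpha\sigma(x)$ for all $t$ and $x$.\\
(ii) The minima in \eqref{eq:V} are attained, and all the maps $f_\theta(\cdot,u)$ and $\sqrt{c_t(\cdot,u)}$ are $L$-Lipschitz.
\end{assumption}

Together with $\sigma\le c_t$, part (i) is the condition from \cite{grimm} that is used in \cite{source}, where $\alpha$ is written $\overline\alpha/\underline\alpha$. Part (ii) admits quadratic costs and squared distances to arbitrary sets.

\section{Algorithms and Regret Performance Guarantees}

The algorithm runs in epochs. Each epoch begins with an estimation phase, which takes no time steps and returns a \emph{distribution} over models. A control phase follows. Working with distributions makes the estimation problem convex, whatever the shape of $\Theta$.

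For $\mu\in\mathcal P(\Theta)$, define the mean prediction error
\begin{equation*}
\ell_\mu(x,u,x')=\E_{\theta\sim\mu}\big[g(\theta)\norm{x'-f_\theta(x,u)}^2\big].
\end{equation*}
Let $g_\mu=\E_\mu g(\theta)$ and $\nu(\theta)=g(\theta)\mu(\theta)/g_\mu$. Put $\bar f=\E_\nu f_\theta$ and $\mathrm{Var}_\nu=\E_\nu\norm{f_\theta-\bar f}^2$, both functions of $(x,u)$. Then
\begin{equation}\label{eq:bv}
\ell_\mu(x,u,x')=g_\mu\big(\norm{x'-\bar f(x,u)}^2+\mathrm{Var}_\nu(x,u)\big).
\end{equation}

The algorithm takes a factor $\kappa\ge1$ and an accuracy $\delta\in(0,1/4]$. Its constants are
\begin{gather*}
h=\lceil2b/\delta\rceil,\quad Q=3bLh,\quad \rho=\sqrt{\kappa g_{\max}(1+S^2)},\\
\Lambda=256\rho S^2Qh^2/\delta,\quad \beta_0=b\sigma(x_1)+64\rho^2(1+W^2).
\end{gather*}

\subsection{Estimation Phase}

Record each transition as the vector
\begin{equation*}
z_t=\big(x_{t+1}-f_0(x_t,u_t),\ \phi(x_t,u_t)\big)\in\R^{n+d},
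\end{equation*}
and define
\begin{equation*}
H_\theta=\kappa g(\theta)\,[I,\,-\theta]^\top[I,\,-\theta],\qquad H_\mu=\E_\mu H_\theta .
\end{equation*}
Then $0\preceq H_\mu\preceq\rho^2I$ and $z_t^\top H_\mu z_t=\kappa\ell_\mu(x_t,u_t,x_{t+1})$.

The algorithm keeps a set $\widehat\Theta$ of surviving models, a threshold $\beta$, and a sum $Z$ of past matrices $z_tz_t^\top$. It chooses $\mu\in\mathcal P(\widehat\Theta)$ to nearly minimize $F(H_\mu)$, where
\begin{equation}\label{eq:F}
F(H)=\tr(HZ)-\Lambda\beta\tr H^{1/2}.
\end{equation}
The first term measures the fit to the data. The second keeps the distribution spread out.

\subsection{Control Phase}

In an epoch that starts at time $s$, the algorithm follows a policy $\pi_\mu$. We require that at every time $t$ of the epoch,
\begin{equation}\label{eq:req}
\sum_{k=s}^tc_k(x_k,u_k)\le b\sigma(x_s)+\kappa\sum_{k=s}^{t-1}\ell_\mu(x_k,u_k,x_{k+1}).
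\end{equation}
We call the right side the \emph{budget} $U_t$. The epoch normally ends once a restart is cheap compared with the budget. It also ends on an unusually large prediction error, which we call an \emph{alarm}. Algorithm \ref{alg} gives the details.

\begin{algorithm}[t]
\caption{Mixture Optimistic Predictive Control}\label{alg}
\begin{algorithmic}[1]
\STATE $\widehat\Theta\gets\Theta$, $\beta\gets\beta_0$, $Z\gets0$, $t\gets1$
\LOOP
\STATE \textbf{Estimation Phase:} choose $\mu\in\mathcal P(\widehat\Theta)$ with $F(H_\mu)$ within $t^{-2}$ of its infimum
\STATE \textbf{Control Phase:} start $\pi_\mu$ from $x_t$; $U\gets b\sigma(x_t)$
\REPEAT
\STATE Apply the input of $\pi_\mu$ and observe $x_{t+1}$
\STATE $\ell_t\gets z_t^\top H_\mu z_t$, $U\gets U+\ell_t$, $Z\gets Z+z_tz_t^\top$
\STATE $t\gets t+1$
\UNTIL{$b\sigma(x_t)\le\delta U$ or $\ell_{t-1}>\beta$}
\IF{$\ell_{t-1}>\beta$ (alarm)}
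\STATE Delete from $\widehat\Theta$ all $\theta$ with $\norm{x_t-f_\theta(x_{t-1},u_{t-1})}>W$
\STATE $\beta\gets Q\beta$, $Z\gets0$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsubsection{Control with a known-model policy}
Let $\bar\theta=\E_\nu\theta$ and $\Sigma=\E_\nu(\theta-\bar\theta)^\top(\theta-\bar\theta)$. Set $\tau(\theta)=\norm{(\theta-\bar\theta)(\Sigma^\dagger)^{1/2}}_F^2$ and select
\begin{equation}\label{eq:select}
\hat\theta\in\argmin_{\theta\in\operatorname{supp}\mu}\ g(\theta)\big(1+\tau(\theta)\big).
\end{equation}
This rule favors models that are easy to control and close to the mean. Under Assumption \ref{as:gain} we take $\pi_\mu=\pi_{\hat\theta}$ and $\kappa=d+1$.

\subsubsection{Control with nominal MPC}
Under Assumption \ref{as:mpc} we take $\kappa=d+1$, $\delta=1/4$, $b=2\alpha$ and the constant gain $g=g_{\max}=2M^2L^{2M}$. Before the estimation phase at time $s$, we delete from $\widehat\Theta$ all models with $V_s(x_s;\theta)>\alpha\sigma(x_s)$. The policy $\pi_\mu$ applies the inputs that attain $V_s(x_s;\hat\theta)$, in order, until the epoch ends.

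\subsection{Regret Performance Guarantees}

\begin{theorem}[Price of learning]\label{thm:upper}
Suppose Assumptions \ref{as:model} and \ref{as:gain} hold. With $\pi_\mu=\pi_{\hat\theta}$ and $\kappa=d+1$, Algorithm \ref{alg} satisfies, for all $T$,
\begin{equation*}
R_T\le J_T\le(1+4\delta)(d+1)\,g(\theta^\star)\,E_T+C .
\end{equation*}
Here $C=12(n+d)\rho\Lambda\bar\beta$, where $\bar\beta=Q^K\beta_0$ and $K=d\log_2(64S^2\rho^2Q)$. If $\norm{\phi(x_t,u_t)}\le\Phi$ along the trajectory, $\bar\beta$ can be replaced by $\max\{\beta_0,6Q\rho^2S^2\Phi^2\}$.
\end{theorem}

The case $r=1$ of the next theorem shows that $d+1$ is optimal, even if $C$ is replaced by any $o(T)$ term.

\begin{theorem}[Optimality of the factor]\label{thm:lower}
Let $d\ge1$, $r\ge1$ and $\kappa=1+d/r^2$. There is a family of stable scalar linear systems with $d$ inputs, regressor $\phi=u$, constraint $\norm u\le r$ and a fixed quadratic cost, which satisfies Assumptions \ref{as:model}--\ref{as:mpc} with a constant gain $g$ and has the following properties.\\
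(i) There is $\omega>0$ such that, for every $T$ and every randomized policy with any preview, some system and admissible disturbance give
\begin{equation*}
\E E_T\le\omega T,\qquad J_T=\kappa g\,\omega T,
\end{equation*}
and $\E R_T\ge(\kappa-1)g\,\omega T-\mathcal O(1)$.\\
(ii) For a suitable $\pi_\mu$, Algorithm \ref{alg} satisfies $J_T\le(1+4\delta)\kappa gE_T+C$ for all $T$.
\end{theorem}

\begin{theorem}[Regret under the MPC assumption]\label{thm:mpc}
Suppose Assumptions \ref{as:model} and \ref{as:mpc} hold and $M\ge8\alpha+1$. Algorithm \ref{alg} with nominal MPC satisfies, for all $T$,
\begin{equation*}
R_T\le J_T\le4(d+1)M^2L^{2M}E_T+C .
\end{equation*}
Suppose instead that only $y_t=x_t+\epsilon_t$ is observed, with $\norm{\epsilon_t}\le\epsilon_c$. Run on $y_t$, with $W+(1+L)\epsilon_c$ in place of $W$, the algorithm satisfies $R_T\le\mathcal O(1+E_T+\sum_{t\le T+1}\norm{\epsilon_t}^2)$.
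\end{theorem}

Only the predictable part of the disturbance is charged the extra factor.

\begin{corollary}[Random disturbances]\label{cor:noise}
In Theorem \ref{thm:upper}, let $g(\theta)=g$ be constant and let $w_t$ be random. Let $\bar w_t$ be its conditional mean given the history up to and including $u_t$. Then
\begin{equation*}
\E J_T\le\big(1+4\delta(d+1)\big)g\,\E E_T+d\,g\sum_{t=1}^T\E\norm{\bar w_t}^2+C .
\end{equation*}
\end{corollary}

A particular problem may have a price below $d+1$. Our last theorem gives the exact answer for bounded problems, and it needs no linear parameterization. In place of Assumptions \ref{as:model}--\ref{as:mpc}, suppose the following.
\begin{itemize}
\item The state starts in a bounded set $\mathcal X$, and the admissible disturbances are those that keep it there.
\item The costs in $\mathcal C$ are uniformly bounded on $\mathcal X\times\mathcal U$.
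\item The maps $f_\theta$ are bounded on $\mathcal X\times\mathcal U$ and form a totally bounded family in the supremum norm.
\end{itemize}
For any bounded target $g:\Theta\to(0,\infty)$, define
\begin{align*}
\mathcal V_T&=\inf_\pi\ \sup_{\theta^\star,x_1,c,w}\ \big[J_T-g(\theta^\star)E_T\big],\\
v_T(\mu)&=\inf_\pi\sup_{x_{1:T+1},\,c}\ \sum_{t=1}^T\big[c_t(x_t,u_t)-\ell_\mu(x_t,u_t,x_{t+1})\big].
\end{align*}
Here policies have preview $M$, states range over $\mathcal X$, and $c$ ranges over $\mathcal C$. Call $g$ \emph{attainable} if $\mathcal V_T\le o(T)$. By \eqref{eq:bv}, $v_T(\mu)$ is the value of an ordinary disturbance attenuation game for the \emph{known} system $\bar f$, with gain $g_\mu$ and stage cost $c_t-g_\mu\mathrm{Var}_\nu$. Nothing is learned in that game.

\begin{theorem}[Exact characterization]\label{thm:exact}
In this setting the limits below exist, and
\begin{equation*}
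\lim_{T\to\infty}\frac{\mathcal V_T}{T}=\sup_{\mu\in\mathcal P(\Theta)}\ \lim_{T\to\infty}\frac{v_T(\mu)}{T}.
\end{equation*}
Hence $g$ is attainable if and only if $v_T(\mu)\le o(T)$ for every $\mu$.
\end{theorem}

\begin{corollary}[General model classes]\label{cor:classes}
In the same setting, let $g>0$ be a constant.\\
(i) Suppose $g$ is attainable for each model separately, and the family is a union of $N$ convex sets of maps. Then $Ng$ is attainable for the family.\\
(ii) Suppose every $f_\theta$ is affine in $u$. Suppose also that there is a bounded function $P$ such that, for every $\theta$, $x$ and stage cost $c$, some $u\in\mathcal U$ satisfies
\begin{equation*}
c(x,u)+P(x')-P(x)\le g\norm{x'-f_\theta(x,u)}^2\quad\forall x'\in\mathcal X .
\end{equation*}
Then $(m+2)g$ is attainable, even if the family is infinite dimensional.
\end{corollary}

\begin{remark}
The coefficient of $E_T$ in Theorem \ref{thm:upper} does not depend on $n$, $S$, $W$, the shape of $\Theta$, or the gains of the other models. The constant $C$ is polynomial in the problem constants when the regressors stay bounded, as they do for a stable linear system with bounded inputs. In general it is $\exp(\mathcal O(d\log d))$ as a function of $d$. An exponential dependence is unavoidable for unstable systems \cite{chenhazan}.
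\end{remark}

\begin{remark}
Theorem \ref{thm:mpc} removes the linearity, open-loop stability and controllability required in \cite{source}, as well as the condition $\alpha<2$. It does not subsume the $T^{2/3}$ bound proved there for persistent measurement noise that is independent of the exploration inputs. Against persistent disturbances that react to the input, Theorem \ref{thm:lower} shows that linear regret is unavoidable.
\end{remark}

\begin{remark}
We make no claim about running time. The objective \eqref{eq:F} is convex in $H$, but minimizing it requires a search over $\widehat\Theta$, which may be nonconvex.
\end{remark}

\section{Regret Analysis}\label{sec:analysis}

The factor $d+1$ comes from the following fact. The selected model cannot predict badly unless the whole distribution does.

\begin{proposition}[Selection]\label{prop:select}
For every $\mu\in\mathcal P(\Theta)$, the model \eqref{eq:select} satisfies $g(\hat\theta)(1+\tau(\hat\theta))\le(d+1)g_\mu$. Moreover, for all $x,u,x'$,
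\begin{equation*}
g(\hat\theta)\norm{x'-f_{\hat\theta}(x,u)}^2\le(d+1)\,\ell_\mu(x,u,x').
\end{equation*}
\end{proposition}

Propositions \ref{prop:epoch}--\ref{prop:II} use only Assumption \ref{as:model} and requirement \eqref{eq:req}. They allow extra deletions from $\widehat\Theta$ between epochs, provided that $\theta^\star$ is kept. Alarms never delete $\theta^\star$.

Fix $T$ and cut the last epoch off at time $T$. A \emph{stage} is a maximal run of epochs with the same threshold $\beta$. An epoch that acts at the times $[s,s']$ has final budget $U_{s'+1}=b\sigma(x_s)+\sum_{t=s}^{s'}\ell_t$. Let $\mathsf U$ be the sum of the final budgets. By \eqref{eq:req}, $J_T\le\mathsf U$, and
\begin{align}
\mathsf U={}&\underbrace{\sum_{\text{epochs}}b\sigma(x_s)}_{\text{Term I}}
+\underbrace{\sum_{t=1}^T\big(\ell_t-\kappa g(\theta^\star)\norm{w_t}^2\big)}_{\text{Term II}}\nonumber\\
&+\kappa g(\theta^\star)E_T .\label{eq:split}
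\end{align}
We first bound the signals and then treat the two terms.

\subsection{Boundedness of the Signals}

An epoch continues only while $\sigma(x_t)$ exceeds a fixed fraction of the budget. The budget must then grow geometrically. As a result, even a long epoch has its errors concentrated in its last steps.

\begin{proposition}[Epochs]\label{prop:epoch}
A stage with threshold $\beta$ starts at a state $x$ with $b\sigma(x)\le\beta$. Throughout the stage,
\begin{equation*}
\norm{\phi(x_t,u_t)}^2\le Q\beta,\qquad\norm{z_t}^2\le4S^2Q\beta .
\end{equation*}
Each epoch $[s,s']$ satisfies $\sum_{t=s}^{s'}\sqrt{\ell_t}\le4h\sqrt{U_{s'+1}}$.
\end{proposition}

Each alarm reveals a regressor that the earlier alarms do not explain. A determinant argument, of the kind used in \cite{abbasi}, limits their number.

\begin{proposition}[Alarms]\label{prop:alarm}
There are at most $K$ alarms. The threshold never exceeds $\bar\beta$, for either choice of $\bar\beta$ in Theorem \ref{thm:upper}.
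\end{proposition}

\subsection{Regret of Term I}

Term I is the cost of changing the policy. The stopping rule charges it to the previous epoch.

\begin{proposition}[Regret of Term I]\label{prop:I}
$\mathrm{Term~I}\le\delta\mathsf U+2\bar\beta$.
\end{proposition}

\subsection{Regret of Term II}

Term II compares the prediction errors of the chosen distributions with those of the true model. Regularized optimization over moment matrices has been used for linear bandits \cite{zimmert}, and the regularizer $\tr H^{1/2}$ for spectral sparsification \cite{allenzhu}. This regularizer is bounded, and its stability is governed by $\sum_t\sqrt{\ell_t}$. Proposition \ref{prop:epoch} controls that sum, so no term grows with $T$.

\begin{proposition}[Regret of Term II]\label{prop:II}
\begin{equation*}
\mathrm{Term~II}\le\delta\mathsf U+2+2(n+d)\rho\Lambda\bar\beta .
\end{equation*}
\end{proposition}

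\subsection{Proofs of the Main Results}

Insert Propositions \ref{prop:I} and \ref{prop:II} in \eqref{eq:split}. Since $(1-2\delta)^{-1}\le1+4\delta\le2$, we obtain
\begin{equation}\label{eq:master}
J_T\le\mathsf U\le(1+4\delta)\,\kappa g(\theta^\star)E_T+C
\end{equation}
whenever \eqref{eq:req} holds. Below, $\hat w_t=x_{t+1}-f_{\hat\theta}(x_t,u_t)$, where $\hat\theta$ is the model selected in the current epoch.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Within an epoch, the observed trajectory is that of the model $\hat\theta$ under $\pi_{\hat\theta}$ with disturbances $\hat w_t$. The shifted cost sequence belongs to $\mathcal C$. Hence \eqref{eq:gain} applies, and Proposition \ref{prop:select} turns it into \eqref{eq:req} with $\kappa=d+1$. Now use \eqref{eq:master}.
\end{proof}

Theorem \ref{thm:lower} is proved in Section \ref{sec:example}.

\begin{proof}[Proof of Theorem \ref{thm:mpc}]
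By Assumption \ref{as:mpc}(i), the extra deletions keep $\theta^\star$. Consider an epoch starting at $s$. Let $\hat x_t$, $\hat u_t$ and $\hat c_t$ be the planned states, inputs and stage costs for $t\in[s,s+M-1]$. Then $\sum_t\hat c_t\le\alpha\sigma(x_s)$. Put $\hat E_t=\sum_{k=s}^{t-1}\norm{\hat w_k}^2$. By Proposition \ref{prop:select},
\begin{equation}\label{eq:Ulow}
b\sigma(x_s)+g\hat E_t\le U_t .
\end{equation}
While the plan is followed, $\norm{x_t-\hat x_t}\le L^{M-1}(M\hat E_t)^{1/2}$. Therefore
\begin{equation}\label{eq:pert}
c_t(x_t,\hat u_t)\le2\hat c_t+2ML^{2M}\hat E_t .
\end{equation}
Summing \eqref{eq:pert} and using \eqref{eq:Ulow} gives \eqref{eq:req}.

It remains to check that the epoch ends before the plan runs out. Some $t\in[s+1,s+M-1]$ has $\hat c_t\le\alpha\sigma(x_s)/(M-1)\le\sigma(x_s)/8$. If the epoch reaches the state $x_t$, then \eqref{eq:pert} and $8\alpha\le M$ give
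\begin{equation*}
b\sigma(x_t)\le\tfrac14b\sigma(x_s)+4\alpha ML^{2M}\hat E_t\le\tfrac14U_t .
\end{equation*}
So the epoch ends there, and \eqref{eq:master} proves the first claim.

With measurement noise, $y_t$ obeys \eqref{eq:sys} with a disturbance of norm at most $\norm{w_t}+\norm{\epsilon_{t+1}}+L\norm{\epsilon_t}$. Apply the first claim to $y_t$, and use $c_t(x_t,u_t)\le2c_t(y_t,u_t)+2L^2\norm{\epsilon_t}^2$.
\end{proof}

Theorem \ref{thm:exact} rests on one observation. Given the model, choosing $w_t$ is the same as choosing $x_{t+1}$, and the policy sees only the latter. Adaptive control is thus a fully observed game with one payoff for each model, and Blackwell's approachability argument \cite{blackwell,shimkin} applies. The resulting trade-off between cost and model disagreement is related to the information ratio \cite{russo} and the decision-estimation coefficient \cite{foster}. The proofs of Theorem \ref{thm:exact} and of the corollaries are in the Appendix.

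\section{An Example with an Explicit Solution}\label{sec:example}

Consider rejecting a known load with an actuator of unknown direction:
\begin{equation*}
x_{t+1}=ax_t-1+\theta^\star u_t+w_t,\qquad\norm{u_t}\le r .
\end{equation*}
Here $a\in[0,1)$ is known, $\Theta$ is the set of unit row vectors in $\R^d$, and $c_t(x,u)=\sigma(x)=x^2$. Shifting the state by $1/(1-a)$ makes this a linear system with a set-point cost. Put
\begin{equation*}
b=\frac1{1-a},\quad g=b^2,\quad q=\frac{r^2}{d},\quad W=q+r .
\end{equation*}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $p_t=\theta^\star u_t+w_t$. Convexity gives $x_{t+1}^2\le ax_t^2+b(p_t-1)^2$, and so
\begin{equation}\label{eq:ex}
J_T\le bx_1^2+g\sum_{t<T}(p_t-1)^2 .
\end{equation}
The input $u_t=\theta^{\star\top}$ gives $p_t-1=w_t$. Hence every model has gain $g$ with offset $b$. Assumptions \ref{as:model} and \ref{as:mpc} hold with $S=1$, $L=3(1+r)^2$ and $\alpha=b$.

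\emph{(i)} Take $x_1=-b(1+q)$ and $w_t=-q-\theta^\star u_t$. Then $x_t=x_1$ for all $t$, whatever the policy and the parameter. Thus $J_T=g(1+q)^2T$, and the law of the inputs does not depend on $\theta^\star$. The average of $w_t^2$ over the $2d$ signed coordinate vectors $\theta^\star$ is
\begin{equation*}
q^2+\norm{u_t}^2/d\le q(1+q)=:\omega .
\end{equation*}
One of these vectors therefore gives $\E E_T\le\omega T$. Since $\kappa=1+1/q$, we have $J_T=\kappa g\omega T$. The regret bound follows from $J_T^\star\le bx_1^2+gE_T$.

\emph{(ii)} Given $\mu$, Proposition \ref{prop:select} provides $\hat\theta$ with $\tau(\hat\theta)\le d$. Hence
\begin{equation*}
1-\bar\theta\hat\theta^\top=(\hat\theta-\bar\theta)\hat\theta^\top\le\sqrt d\,\norm{\hat\theta^\top}_\Sigma .
\end{equation*}
Choose $e=\pm\hat\theta^\top$ with $\bar\theta e\ge0$. Then $0\le1-\bar\theta e\le\sqrt d\norm e_\Sigma$. Let $\pi_\mu$ apply the constant input $u=e/(\bar\theta e)$ if $r\bar\theta e\ge1$, and $u=re$ otherwise. In both cases $\norm u\le r$ and $|1-\bar\theta u|\le(\sqrt d/r)\norm u_\Sigma$. By the Cauchy--Schwarz inequality, every real $p$ satisfies
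\begin{equation*}
(p-1)^2\le\kappa\big((p-\bar\theta u)^2+\norm u_\Sigma^2\big)=\kappa\,\E_\mu(p-\theta u)^2 .
\end{equation*}
With \eqref{eq:ex} this gives \eqref{eq:req}, and \eqref{eq:master} completes the proof.
\end{proof}

For $r>1$, the policy in (ii) uses its spare actuator range to probe. By the same lower bound with $r=1$, a policy confined to the known-model inputs $u=\theta^\top$ pays the full factor $d+1$.

\section{Conclusion}

Against adversarial disturbances, learning a system with $d$ regressors multiplies the gain of predictive control by at most $d+1$, and in the worst case by exactly $d+1$. This holds with a fixed preview and with stabilizability assumed for the true system alone. For bounded problems, the exact attainable gains are given by known-model games with a variance bonus. It remains open for which model classes these gains can be attained in polynomial time, and what the price is when hard state constraints must hold during learning.

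\appendices
\section{Proofs of the Results in Section \ref{sec:analysis}}

\subsection{Proof of Proposition \ref{prop:select}}
\begin{proof}
We have $\E_\nu\tau=\tr(\Sigma^\dagger\Sigma)\le d$. Hence $\E_\mu[g(1+\tau)]=g_\mu\E_\nu[1+\tau]\le(d+1)g_\mu$, which gives the first claim.

If $\Sigma v=0$, then $(\theta-\bar\theta)v=0$ on the support of $\mu$. Thus $\hat\theta-\bar\theta=(\hat\theta-\bar\theta)(\Sigma^\dagger)^{1/2}\Sigma^{1/2}$. Omitting the argument $(x,u)$, we get
\begin{align*}
\norm{x'-f_{\hat\theta}}^2&\le\big(\norm{x'-\bar f}+\tau(\hat\theta)^{1/2}\norm\phi_\Sigma\big)^2\\
&\le\big(1+\tau(\hat\theta)\big)\big(\norm{x'-\bar f}^2+\norm\phi_\Sigma^2\big).
\end{align*}
Since $\norm\phi_\Sigma^2=\mathrm{Var}_\nu$, the second claim follows from \eqref{eq:bv}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:epoch}}
\begin{proof}
In an epoch $[s,s']$ the budget is nondecreasing, and $b\sigma(x_k)>\delta U_k$ for $k\in[s+1,s']$. By \eqref{eq:req} and $\sigma\le c_k$, every $t\in[s,s'-h]$ satisfies
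\begin{equation}\label{eq:double}
U_{t+h}\ge\sum_{k=t+1}^{t+h}\sigma(x_k)\ge\frac{h\delta}{b}U_t\ge2U_t .
\end{equation}
So $U_{s'-i}\le2^{-\lfloor i/h\rfloor}U_{s'}$ for $i\in[0,s'-s]$. Since $\ell_t\le U_{t+1}$ and $h\ge8$,
\begin{equation*}
\sum_{t=s}^{s'}\sqrt{\ell_t}\le\Big(1+\frac{h}{1-2^{-1/2}}\Big)\sqrt{U_{s'+1}}\le4h\sqrt{U_{s'+1}} .
\end{equation*}

Now suppose a stage starts with $b\sigma(x)\le\beta$, as the first stage does. We show by induction that each of its epochs has $U_s\le h\beta$ and $U_{s'}\le2h\beta$. The first inequality holds for the first epoch. Within an epoch, $\ell_t\le\beta$ for $t<s'$. If $s'-s<h$, then $U_{s'}\le U_s+h\beta\le2h\beta$. Otherwise \eqref{eq:double} gives
\begin{equation*}
2U_{s'-h}\le U_{s'}\le U_{s'-h}+h\beta ,
\end{equation*}
and again $U_{s'}\le2h\beta$. If the epoch ends without an alarm, the next one starts with budget at most $\delta(2h+1)\beta\le h\beta$. This completes the induction.

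It follows from \eqref{eq:req} that $c_t(x_t,u_t)\le2h\beta$ throughout the stage. Since $\beta\ge64(1+W^2)$, Assumption \ref{as:model} gives
\begin{align*}
\norm{\phi(x_t,u_t)}^2&\le L(1+2h\beta)\le Q\beta,\\
b\sigma(x_{t+1})&\le bL(1+W^2+2h\beta)\le Q\beta .
\end{align*}
The second line is the required starting condition for the next stage. Finally, $\norm{z_t}^2\le(2S^2+1)Q\beta+2W^2\le4S^2Q\beta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:alarm}}
\begin{proof}
Number the alarms $j=0,1,\dots$. Alarm $j$ is caused by the transition at some time $t_j$, under the threshold $\beta_j=Q^j\beta_0$. Put $\psi_j=\rho\,\phi(x_{t_j},u_{t_j})/\sqrt{\beta_j}$. By Proposition \ref{prop:epoch}, $\norm{\psi_j}^2\le\rho^2Q$.

Since $\ell_{t_j}>\beta_j$ and $\kappa g(\theta)\le\rho^2$, some $\theta_j$ in the support of the current $\mu$ has prediction error greater than $\sqrt{\beta_j}/\rho$ at time $t_j$. Let $\Delta_j=\theta_j-\theta^\star$. As $W\le\sqrt{\beta_0}/(8\rho)$, we have $\norm{\Delta_j\psi_j}\ge7/8$. The model $\theta_j$ survived every alarm $i<j$, so
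\begin{equation*}
\norm{\Delta_j\psi_i}^2\le4W^2\rho^2/\beta_i\le Q^{-i}/16 .
\end{equation*}
Let $G_j=I/(32S^2)+\sum_{i<j}\psi_i\psi_i^\top$. Since $\norm{\Delta_j}\le2S$, we get $\norm{\Delta_jG_j\Delta_j^\top}\le1/8+1/8$. Therefore
\begin{equation*}
\psi_j^\top G_j^{-1}\psi_j\ge4\norm{\Delta_j\psi_j}^2>3 ,
\end{equation*}
and $\det G_{j+1}\ge4\det G_j$.

Suppose there are $k$ alarms. Put $\xi=k/d$ and $A=32S^2\rho^2Q$. The arithmetic-geometric mean inequality for the eigenvalues of $G_k$ gives $4^k\le(1+A\xi)^d$. Thus $4^\xi\le A(1+\xi)\le2A\cdot2^\xi$, and $k\le d\log_2(2A)=K$.

If $\norm\phi\le\Phi$, then $7/8\le2S\rho\Phi/\sqrt{\beta_j}$ at every alarm. So an alarm requires $\beta_j\le6\rho^2S^2\Phi^2$, which gives the second bound on the threshold.
\end{proof}

\subsection{Proof of Proposition \ref{prop:I}}
\begin{proof}
By Proposition \ref{prop:epoch}, the first epoch of a stage contributes at most the threshold of that stage. The thresholds grow by the factor $Q\ge2$, so they sum to at most $2\bar\beta$. By the stopping rule, every other epoch contributes at most $\delta$ times the final budget of its predecessor.
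\end{proof}

\subsection{Proof of Proposition \ref{prop:II}}
\begin{proof}
We begin with a matrix inequality. Let $0\preceq H,H'\preceq\rho^2I$ have square roots $X,X'$. Put $A=(X+X')/2$ and $\Delta=(X-X')/2$, so that $(H+H')/2=A^2+\Delta^2$. The ordered eigenvalues of $A^2+\Delta^2$ dominate those of $A^2$. Also, $\sqrt y-\sqrt{y'}\ge(y-y')/(2\rho)$ for $0\le y'\le y\le\rho^2$. Hence
\begin{equation}\label{eq:conc}
\tr\Big(\frac{H+H'}2\Big)^{1/2}-\frac{\tr X+\tr X'}2\ge\frac{\norm{X-X'}_F^2}{8\rho}.
\end{equation}

Fix a stage and write $\lambda=\Lambda\beta$. Consider one of its epochs $[s,s']$. Let $F$ be the objective at time $s$, let $\mathcal H=\{H_\mu:\mu\in\mathcal P(\widehat\Theta)\}$, and let $\Psi=\inf_{\mathcal H}F$. The set $\mathcal H$ is convex, and the chosen matrix $H$ has $F(H)\le\Psi+s^{-2}$. Take any $H'\in\mathcal H$ and put $\zeta=\norm{X-X'}_F$. By \eqref{eq:conc},
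\begin{equation*}
\Psi\le F\Big(\frac{H+H'}2\Big)\le\frac{F(H)+F(H')}2-\frac{\lambda\zeta^2}{8\rho},
\end{equation*}
so $F(H')\ge\Psi-s^{-2}+\lambda\zeta^2/(4\rho)$.

Next, $\ell_t=\norm{Xz_t}^2$ gives $z_t^\top H'z_t\ge\ell_t-2\zeta\norm{z_t}\sqrt{\ell_t}$. Let $\Gamma=\sum_{t=s}^{s'}\norm{z_t}\sqrt{\ell_t}$. Proposition \ref{prop:epoch} gives $\Gamma^2\le64S^2Qh^2\beta\,U_{s'+1}$. By the choice of $\Lambda$,
\begin{equation*}
\frac{\lambda\zeta^2}{4\rho}-2\zeta\Gamma\ge-\frac{4\rho\Gamma^2}{\lambda}\ge-\delta U_{s'+1}.
\end{equation*}
Together, these inequalities show that every $H'\in\mathcal H$ satisfies
\begin{equation}\label{eq:step}
F(H')+\sum_{t=s}^{s'}z_t^\top H'z_t\ge\Psi+\sum_{t=s}^{s'}\ell_t-\delta U_{s'+1}-s^{-2}.
\end{equation}

If the stage continues, the left side of \eqref{eq:step} is the objective of the next epoch, whose feasible set is contained in $\mathcal H$. The next value of $\Psi$ is then at least the right side. In the first epoch of the stage $Z=0$, so $\Psi\ge-\lambda(n+d)\rho$. In the last epoch take $H'=H_{\theta^\star}$. The left side is then at most $\kappa g(\theta^\star)\sum_t\norm{w_t}^2$, where the sum runs over the stage. Telescoping over the stage gives
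\begin{align*}
&\sum_t\big(\ell_t-\kappa g(\theta^\star)\norm{w_t}^2\big)\\
&\qquad\le(n+d)\rho\Lambda\beta+\sum_{\text{epochs}}\big(\delta U_{s'+1}+s^{-2}\big).
\end{align*}
Sum over the stages. The thresholds sum to at most $2\bar\beta$, and $\sum_ss^{-2}\le2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
\begin{proof}
Write $\ell_\theta$ for $\ell_\mu$ when $\mu$ is the point mass at $\theta$. Let
\begin{equation*}
\varrho_t(\theta)=c_t(x_t,u_t)-\ell_\theta(x_t,u_t,x_{t+1}),
\end{equation*}
and let $D$ be a uniform bound on $|\varrho_t(\theta)|$. For each $\theta^\star$, the admissible disturbances produce exactly the state sequences in $\mathcal X$. The inputs depend only on the states and the costs. Therefore
\begin{equation*}
\mathcal V_T=\inf_\pi\sup_{x_{1:T+1},\,c}\ \sup_{\theta\in\Theta}\sum_{t=1}^T\varrho_t(\theta)\ \ge\ v_T(\mu)
\end{equation*}
for every $\mu$.

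Concatenating policies shows that $v_{T+T'}(\mu)\le v_T(\mu)+v_{T'}(\mu)$. Here we use that the initial state is arbitrary and that $\mathcal C$ is closed under shifts. By Fekete's lemma, $v(\mu)=\lim_Tv_T(\mu)/T$ exists. With $v^\star=\sup_\mu v(\mu)$, we obtain $\liminf_T\mathcal V_T/T\ge v^\star$.

For the reverse inequality, fix $\eta>0$. By the boundedness assumptions, there are $\theta_1,\dots,\theta_N$ such that every $\ell_\theta$ is uniformly within $\eta$ of some $\ell_{\theta_i}$. On the simplex of distributions over these models, each function $v_T(\mu)/T$ is $D$-Lipschitz in the $\ell_1$ norm. These functions therefore converge uniformly. So there is $k$ with $v_k(\mu)<k(v^\star+\eta)$ on the whole simplex.

Divide the horizon into $B=\lfloor T/k\rfloor$ blocks of length $k$ and a remainder. Let $Y_j(i)\in[-Dk,Dk]$ be the sum of $\varrho_t(\theta_i)$ over block $j$. The policy can compute it at the end of that block. By \cite[Theorem 2.2]{cbl}, exponential weights produces distributions $\mu_j$, depending only on earlier blocks, such that for every such payoff sequence
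\begin{equation*}
\max_i\sum_{j=1}^BY_j(i)\le\sum_{j=1}^B\E_{\mu_j}Y_j+Dk\sqrt{2B\ln N}.
\end{equation*}
In block $j$, use a policy that guarantees $\E_{\mu_j}Y_j\le k(v^\star+\eta)$. One exists by the choice of $k$. Then
\begin{equation*}
\mathcal V_T\le Bk(v^\star+\eta)+D\sqrt{2kT\ln N}+Dk+\eta T .
\end{equation*}
Divide by $T$, let $T\to\infty$, and then let $\eta\to0$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:noise} and \ref{cor:classes}}
\begin{proof}[Proof of Corollary \ref{cor:noise}]
Applying \eqref{eq:gain} in each epoch gives
\begin{equation*}
J_T\le\mathsf U-\sum_{t=1}^T\big(\ell_t-g\norm{\hat w_t}^2\big).
\end{equation*}
Given the history up to $u_t$, the $t$th summand is a quadratic function of $w_t$ with leading term $d\,g\norm{w_t}^2$. By Proposition \ref{prop:select}, it is nonnegative at $\bar w_t$. Its expectation is therefore at least $d\,g\,\E(\norm{w_t}^2-\norm{\bar w_t}^2)$. Take expectations and bound $\mathsf U$ by \eqref{eq:master}.
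\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:classes}]
\emph{(i)} Any $\mu$ gives mass at least $1/N$ to one of the convex sets. The conditional mean $f$ on that set belongs to the family. By Jensen's inequality,
\begin{equation*}
Ng\,\E_\mu\norm{x'-f_\theta(x,u)}^2\ge g\norm{x'-f(x,u)}^2 .
\end{equation*}
The policies that attain $g$ for $f$ thus give $v_T(\mu)\le o(T)$ for the target $Ng$. Apply Theorem \ref{thm:exact}.

\emph{(ii)} At a fixed state $x$, each $f_\theta(x,u)$ is linear in the $m+1$ regressors $(1,u)$. Given $\mu$, apply Proposition \ref{prop:select} to the coefficient matrices at $x$, and use the input of the selected model. Then, for all $x'\in\mathcal X$,
\begin{equation*}
c(x,u)+P(x')-P(x)\le(m+2)g\,\E_\mu\norm{x'-f_\theta(x,u)}^2 .
\end{equation*}
Summing over time gives $v_T(\mu)\le2\sup|P|$ for the target $(m+2)g$. Apply Theorem \ref{thm:exact} again.
\end{proof}

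\end{document}
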